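# The Logarithm Hidden in the Multiplier: Exact Rates for Stochastic Primal-Dual Proximal ExtraGradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** On strongly convex problems, Stochastic Primal-Dual Proximal ExtraGradient descent (SPDPEG) has error $O(\log t/t)$ with uniform averaging. With non-uniform averaging the error is $O(1/t)$, provided that the multipliers stay bounded. We ask whether the weights remove the logarithm or only move it into the multiplier bound, and we show that they only move it. With a fixed penalty, no step-size rule and no averaging rule has worst-case error of smaller order than $\log t/t$. The same holds for stochastic ADMM and its linearized form. For a growing penalty $\gamma_k$, the worst-case error of SPDPEG is of exact order $(t\gamma_t)^{-1}\sum_{k\le t}\gamma_k/k$. If the composed regularizer may encode constraints, then for each $\rho<1$ a single four-dimensional problem with a saddle point has error at least $(\log t)^\rho/t$ infinitely often. Finally, shrinking the multiplier slightly at each iteration gives the optimal $O(1/t)$ rate with a fixed penalty and no boundedness hypothesis.

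## 1 Introduction

We study the compositely regularized problem $\min_{x\in\mathcal X} l(x)+r_1(x)+r_2(Fx)$, where $l(x)=\mathbb E_\xi[l(x,\xi)]$ is smooth and strongly convex. Splitting methods work with the equivalent form

$$\min_{x\in\mathcal X,\,z}\ \Phi(x,z):=l(x)+r_1(x)+r_2(z)\qquad\text{s.t. } Fx=z. \tag{1}$$

Lin, Qiao, Zhang, Feng and Zhang [1] introduced SPDPEG for (1), with a fixed penalty $\gamma$, and gave two guarantees for strongly convex losses. The uniform average of the iterates has error $O(\log t/t)$. The regularizers enter this bound only through the norm of one optimal multiplier. A weighted average has error $O(1/t)$ if all the multipliers produced by the method have norm at most $D_\lambda$. This second bound contains the term $D_\lambda^2/(\gamma t)$.

The extra hypothesis concerns the trajectory, and $D_\lambda$ is not among the data of the problem. So it is natural to ask: *does non-uniform averaging remove the logarithm, or is the logarithm hidden in $D_\lambda$?*

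It is hidden in $D_\lambda$, for the following reason. A proximal step can clip the gradient noise on one side, which biases the constraint residual in proportion to the step-size. The multiplier accumulates this bias. The step-sizes must add up to order $\log t$ if the starting point is to be forgotten, and this can carry the multiplier a distance of order $\sqrt{\log t}$. A coordinate coupled to the multiplier with strength $1/\sqrt t$ is then displaced by $\sqrt{\log t/t}$, and it is too weakly coupled to pull the multiplier back within $t$ steps. All late iterates share the displacement, so averaging cannot cancel it.

**Our contribution:** We turn this mechanism into an $\Omega(\log t/t)$ lower bound for the whole convex hull of the iterates. It allows adaptive step-sizes and applies to three fixed-penalty methods. We then determine the worst-case rate of SPDPEG as a function of the penalty schedule, with matching upper and lower bounds. We also treat individual problems, where constants may depend on the instance, and we give a one-line repair of the method.

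**Related work:** The first line of work concerns stochastic ADMM. Rates of order $\log t/t$ were proved in [2, 3, 4]. Azadi and Sra [5] obtained $O(1/t)$ by weighted averaging, under the boundedness hypothesis later adopted in [1]. Rates of order $1/t$ are also known for primal-dual methods with growing dual steps, such as that of Zhao and Cevher [6]. We know of no earlier result showing that the hypothesis is needed for a fixed penalty, or determining how fast the penalty must grow.

The second line concerns logarithmic factors for stochastic gradient descent. Rakhlin, Shamir and Sridharan [7] showed that its uniform average can lose a logarithm. Their example clips noise at a boundary, and we borrow this device. The last iterate can also lose a logarithm [8]. In both cases the loss disappears after a change of weights [7, 9] or of step-sizes [10]; see [11] for recent exact bounds in the proximal case. Our lower bound shows that both remedies fail once the method has a multiplier and a fixed penalty.

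Our repair applies the stabilization device of Fang, Harvey, Portella and Friedlander [12] to the multiplier. Regularized multipliers appear earlier in [13].

## 2 Problem Set-Up and Methods

We normalize the constants. Fix $L\ge1$, and let $\mathcal P$ be the class of problems (1), each with a starting point $x_1\in\mathcal X$, that satisfy the following assumptions.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is convex and compact with diameter at most $2$, and $\|F\|^2\le2$. The function $r_1$ is convex and continuous on $\mathcal X$. The function $r_2$ is closed, proper and convex.

**Assumption 2.** On $\mathcal X$, the loss $l$ is $1$-strongly convex and has an $L$-Lipschitz gradient. The estimate $\nabla l(x,\xi)$ is unbiased and has variance at most $1$.

**Assumption 3.** Problem (1) has a solution $(x^*,z^*)$ with value $\Phi^*$, and a multiplier $y^*$ with $\|y^*\|\le1$, such that

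$$\Delta(x,z):=\Phi(x,z)-\Phi^*+\langle y^*,Fx-z\rangle\ge0\qquad\text{for all }x\in\mathcal X\text{ and all }z.$$

In [1], $r_2$ is real-valued. Among our examples, only the one in Theorem 6(ii) takes the value $+\infty$. Proximal mappings are treated as oracles, and that of $r_1$ is taken over $\mathcal X$. Our $y$ is $-\lambda$ in the notation of [1].

**Algorithm 1 (SPDPEG).** Set $y_1=0$. For $k=1,2,\dots$, draw independent samples $\xi_k,\xi_k'$ and compute

$$\begin{aligned}
z_k&=\operatorname{prox}_{r_2/\gamma_k}(Fx_k+y_k/\gamma_k),\qquad \bar y_k=y_k+\gamma_k(Fx_k-z_k),\\
\bar x_k&=\operatorname{prox}_{c_kr_1}\big(x_k-c_k[\nabla l(x_k,\xi_k)+F^\top y_k]\big),\\
x_{k+1}&=\operatorname{prox}_{c_kr_1}\big(x_k-c_k[\nabla l(\bar x_k,\xi'_k)+F^\top\bar y_k]\big),\\
y_{k+1}&=y_k+\gamma_k(F\bar x_k-z_k).
\end{aligned}$$

After $t$ iterations, output $(\tilde x_t,\tilde z_t)=\sum_{k\le t}\alpha_k(\bar x_k,z_k)$.

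These updates imply

$$\bar y_k\in\partial r_2(z_k),\qquad y_{k+1}=\bar y_k+\gamma_kF(\bar x_k-x_k). \tag{2}$$

We use the following conventions.

1. **Standard parameters.** These are $c_k=4/(k+1+4\tilde L)$, where $\tilde L\ge\sqrt8L$, and weights $\alpha_k\propto k+2$ that sum to one. They are the parameters of the $O(1/t)$ theorem in [1].

2. **Penalties.** A deterministic positive sequence $(\gamma_k)$ is *admissible* if $\gamma_k$ is nondecreasing, $\gamma_k/(k+2)$ is nonincreasing, and $16c_k\gamma_k\le1$. A fixed penalty $\gamma\le\tilde L/16$ is admissible.

3. **Error.** We write $\mathrm{Err}_t=\mathbb E|\Phi(\tilde x_t,\tilde z_t)-\Phi^*|$. All our examples have $\Phi\ge\Phi^*$, so the lower bounds also hold for the measure $|\mathbb E\Phi-\Phi^*|$ of [1]. The letter $C$ denotes constants that depend only on $L$, $\tilde L$ and $\gamma_1$.

4. **Stochastic ADMM** [2, 5]. Starting from $y_1=0$ and $z_0=0$, this method sets
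$$x_{k+1}=\bar x_k=\arg\min_{x\in\mathcal X}\ \langle\nabla l(x_k,\xi_k)+F^\top y_k,x\rangle+r_1(x)+\frac\gamma2\|Fx-z_{k-1}\|^2+\frac{\|x-x_k\|^2}{2c_k},$$
then $z_k=\operatorname{prox}_{r_2/\gamma}(F\bar x_k+y_k/\gamma)$ and $y_{k+1}=y_k+\gamma(F\bar x_k-z_k)$. Its *linearized form* [3, 4] replaces the penalty term by its linearization at $x_k$.

## 3 Main Result

Our first theorem shows that tuning the step-sizes and weights cannot remove the logarithm.

**Theorem 4.** *There are absolute constants $t_0$ and $\kappa_0>0$ with the following property. For all $t\ge t_0$ and $\gamma\ge56/\ln t$, there is a problem in $\mathcal P$ on $\mathbb R^3$ for which the statement below holds. It has a quadratic loss, noise $\pm1$, $r_1=0$, $r_2$ a multiple of $|\cdot|$, and $y^*=y_1=0$.*

*Run SPDPEG, stochastic ADMM or its linearized form with fixed penalty $\gamma$. Use any step-sizes $c_k\in(0,\frac12]$, which may depend on $t$ and on the samples of earlier iterations. Then, with probability at least $1/2$,*

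$$\Phi(x,z)-\Phi^*\ \ge\ \tfrac12\|x-x^*\|^2\ \ge\ \kappa_0\frac{\ln t}{t}\qquad\text{for all }x\in\operatorname{conv}\{x_k,\bar x_k:k\le t\}\text{ and all }z.$$

Thus the uniform average in [1] already has the best worst-case order available to the method. In the example, the multipliers are bounded by a constant times $\sqrt{\gamma\ln t}$, so the term $D_\lambda^2/(\gamma t)$ of [1] is attained up to a constant factor.

The next theorem gives the exact rate for every admissible penalty schedule. Put

$$H_t=\frac1{\gamma_t}\sum_{k=1}^t\frac{\gamma_k}{k}.$$

**Theorem 5.** *For SPDPEG with standard parameters and admissible penalties, and for all $t\ge1$,*

$$\frac{H_t}{Ct}\le\sup_{\mathcal P}\mathrm{Err}_t\le\frac{CH_t}{t},\qquad \sup_{\mathcal P}\big(\mathbb E\|F\tilde x_t-\tilde z_t\|^2\big)^{1/2}\le\frac Ct\sqrt{\frac{H_t}{\gamma_t}}.$$

| Growth of $\gamma_k$ | Worst-case error |
|---|---|
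| constant, or any power of $\ln k$ | $\Theta(\ln t/t)$ |
| $\exp\sqrt{\ln k}$ | $\Theta(\sqrt{\ln t}/t)$ |
| $k^p$ with $0<p\le1$ | $\Theta(1/t)$ |

The hard problems in these two theorems depend on $t$. The next theorem concerns one problem at a time.

**Theorem 6.** *Consider SPDPEG with standard parameters and an admissible fixed penalty $\gamma$.*

*(i) For each problem in $\mathcal P$ with real-valued $r_2$, the multipliers obey a deterministic bound and $\mathrm{Err}_t=O(1/t)$. The constants depend on the problem.*

*(ii) For each $\rho\in(0,1)$ there is a problem in $\mathcal P$ on $\mathbb R^4$, with $FF^\top=2I$ and $(x_1,y_1)=(x^*,y^*)$, such that $\mathrm{Err}_t\ge(\ln t)^\rho/t$ for infinitely many $t$.*

So the boundedness hypothesis holds automatically for real-valued $r_2$, but not uniformly over the class. When $r_2$ may encode constraints, the hypothesis cannot be dropped even asymptotically.

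The last theorem repairs the method while keeping its penalty, step-sizes and weights.

**Theorem 7.** *Use standard parameters and an admissible fixed penalty $\gamma$, and replace the last update of Algorithm 1 by*

$$y_{k+1}=\frac{k+2}{k+3}\big(y_k+\gamma(F\bar x_k-z_k)\big).$$

*Then every problem in $\mathcal P$ satisfies $\mathrm{Err}_t\le C/t$, $\ \mathbb E\|F\tilde x_t-\tilde z_t\|^2\le C/t^2$ and $\mathbb E\|y_t\|^2\le C$.*

## 4 Proof

All the upper bounds rest on one inequality. It is a variant of the key lemma of [1], and we include its proof. Write

$$\Delta_k=\mathbb E\Delta(\bar x_k,z_k),\qquad D_k=\mathbb E\|x_k-x^*\|^2,\qquad E_k=\mathbb E\|y_k-y^*\|^2.$$

**Lemma 8.** *With standard step-sizes and admissible penalties, an iteration of SPDPEG satisfies*

$$\Delta_k\le\frac{D_k}{2c_k}-\Big(\frac1{2c_k}+\frac14\Big)D_{k+1}+\frac{E_k-E_{k+1}}{2\gamma_k}+6c_k. \tag{3}$$

*Consequently, if $w_k>0$ and $w_k/(k+2)$ is nonincreasing, then*

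$$\sum_{k\le t}w_k\Delta_k\le C\sum_{k\le t}\frac{w_k}k+\sum_{k\le t}\frac{w_k}{2\gamma_k}(E_k-E_{k+1}). \tag{4}$$

*Proof.* Drop the index $k$, and mark the next iterate by $+$. Let $G=\nabla l(x,\xi)+F^\top y$ and $\bar G=\nabla l(\bar x,\xi')+F^\top\bar y$. Test the optimality condition for $x^+$ at $x^*$ and the one for $\bar x$ at $x^+$. Add the two, and use $\langle\bar G-G,\bar x-x^+\rangle\le c\|\bar G-G\|^2+\|\bar x-x^+\|^2/(4c)$. This gives

$$r_1(\bar x)-r_1(x^*)+\langle\bar G,\bar x-x^*\rangle\le\frac{\|x-x^*\|^2-\|x^+-x^*\|^2-\|\bar x-x\|^2}{2c}-\frac{\|\bar x-x^+\|^2}{4c}+c\|\bar G-G\|^2.$$

Strong convexity, $\bar y\in\partial r_2(z)$ and $Fx^*=z^*$ give

$$\Delta(\bar x,z)+\tfrac12\|\bar x-x^*\|^2\le r_1(\bar x)-r_1(x^*)+\langle\nabla l(\bar x)+F^\top\bar y,\bar x-x^*\rangle-\langle\bar y-y^*,F\bar x-z\rangle.$$

For every vector $y'$, the multiplier update gives

$$2\gamma\langle\bar y-y',F\bar x-z\rangle=\|y^+-y'\|^2-\|y-y'\|^2-\|y^+-\bar y\|^2+\|\bar y-y\|^2. \tag{5}$$

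Combine these three displays with $y'=y^*$ and take expectations. By (2), $\|y^+-\bar y\|^2\le2\gamma^2\|\bar x-x\|^2$. The two gradient errors are uncorrelated, so

$$\mathbb E\|\bar G-G\|^2\le3L^2\,\mathbb E\|\bar x-x\|^2+6\,\mathbb E\|\bar y-y\|^2+6.$$

Since $8c^2L^2\le1$ and $16c\gamma\le1$, the coefficient of $\|\bar x-x\|^2$ is $3cL^2+\gamma-\frac1{2c}\le0$, and that of $\|\bar y-y\|^2$ is $6c-\frac1{2\gamma}\le0$. Since $c\le\frac12$,

$$\tfrac12\|\bar x-x^*\|^2+\tfrac1{4c}\|\bar x-x^+\|^2\ge\tfrac14\|x^+-x^*\|^2.$$

This proves (3).

Now multiply (3) by $w_k$ and sum. As $w_{k+1}\le w_k\frac{k+3}{k+2}$, the coefficient of $D_{k+1}$ is at most $w_k\tilde L/(2(k+2))$. Since $D_k\le4$ and $c_k\le4/k$, we obtain (4). ∎

### 4.1 Proof of Theorem 4

Let $\hat\gamma=\max_{k\le t}\gamma_k$, and choose $\varepsilon>0$ such that

$$\frac1{64t}\le\hat\gamma\varepsilon^2\le\frac1{24}. \tag{6}$$

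Put $R=1/\varepsilon$ and $s=(64\hat\gamma t)^{-1/2}$, so that $s\le\varepsilon$. The hard problem has variables $x=(a,b,h)\in\mathcal X=[0,1]^3$ and data

$$l(x,\xi)=\tfrac12\|x\|^2-\xi a,\quad r_1=0,\quad Fx=\varepsilon a-sb,\quad r_2(z)=R|z|,\quad x_1=(0,0,1). \tag{7}$$

Here $\xi$ is a uniform random sign. We have $x^*=0$, $y^*=0$ and $\Phi(x,z)-\Phi^*\ge\frac12\|x\|^2$. The problem lies in $\mathcal P$ if $\varepsilon\le1$.

Let $\Pi$ denote projection. On this problem, all three methods have the following properties for $k\le t$.

- **(a)** $\bar x_k=\Pi_{\mathcal X}(x_k-c_k[\nabla l(x_k,\xi_k)+F^\top p_k])$, where $|p_k-y_k|\le R/8$.
- **(b)** Either $x_{k+1}=\bar x_k$, or $x_{k+1}=\Pi_{\mathcal X}(x_k-c_k[\nabla l(\bar x_k,\xi_k')+F^\top q_k])$, where $|q_k-y_k|\le R/8$.
- **(c)** $|y_{k+1}|\le9R/8$ and $y_{k+1}\ge\min\{y_k+\gamma_kF\bar x_k,\ 7R/8\}$.

To check them, note that $|Fx|\le\varepsilon$ on $\mathcal X$, and that $3\hat\gamma\varepsilon\le R/8$ by (6).

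For SPDPEG, $p_k=y_k$ and $q_k=\bar y_k=\Pi_{[-R,R]}(y_k+\gamma_kFx_k)$. By (2), $|y_k|\le R+2\hat\gamma\varepsilon$ for $k\le t+1$, and hence $|q_k-y_k|\le3\hat\gamma\varepsilon$. The lower bound in (c) follows from (2) and $\bar y_k\ge\min\{y_k+\gamma_kFx_k,R\}$.

For stochastic ADMM, $y_{k+1}=\Pi_{[-R,R]}(y_k+\gamma F\bar x_k)$. This gives (c) and $|z_k|\le\varepsilon$. Property (a) holds with $p_k=y_k+\gamma(F\bar x_k-z_{k-1})$. For the linearized form, replace $\bar x_k$ by $x_k$ in $p_k$.

**Lemma 9.** *Assume (6), and let each $c_k\in(0,\frac12]$ depend only on the samples of earlier iterations. With probability at least $1/2$, we have $\min\{b_k,\bar b_k\}\ge sR/5$ for all $m<k\le t$ such that*

$$\varepsilon^2\sum_{j\le m}\gamma_jc_j\ge7\qquad\text{and}\qquad\sum_{m<j<k}c_j\ge2.$$

*Proof.* **Step 1: $b$ has little effect on the multiplier.** Let $f=5sR/4$, so that $s|p_k|\le f$ and $s|q_k|\le f$. By (a),

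$$(1-c_k)b_k-c_kf\le\bar b_k\le(1-c_k)b_k+c_kf.$$

In the second case of (b), it follows that $b_{k+1}\le(1-c_k+c_k^2)b_k+c_k(1+c_k)f$. Since $1+c_k\le3(1-c_k)$, induction gives $b_k,\bar b_k\le3f\le4sR$ in both cases. Therefore

$$\sum_{k\le t}\gamma_ks\bar b_k\le4s^2\hat\gamma tR=R/16. \tag{8}$$

**Step 2: the noise raises the multiplier.** Let $W_k=(7R/8-y_k)_+$, which is at most $2R$. Let $I_k=\mathbf 1\{\xi_k=1\}$. If $I_k=1$, then

$$\bar a_k=\Pi_{[0,1]}\big((1-c_k)a_k+c_k\varepsilon(R-p_k)\big)\ge\min\{1,c_k\varepsilon W_k\}=c_k\varepsilon W_k.$$

Otherwise $\bar a_k\ge0$. With $\theta_k=\varepsilon^2\gamma_kc_k\le1$, property (c) yields

$$W_{k+1}\le(1-\theta_kI_k)W_k+\gamma_ks\bar b_k. \tag{9}$$

The process $\prod_{j\le k}(1-\theta_jI_j)e^{\theta_j/2}$ is a nonnegative supermartingale that starts at $1$. By the maximal inequality, with probability at least $1/2$ it never exceeds $2$. Work on this event. For $m$ as in the statement,

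$$\prod_{j\le m}(1-\theta_jI_j)\le2e^{-7/2}<1/14.$$

By (8) and (9), $W_j\le R/16+R/16$ for $m<j\le t$. Hence $y_j\ge3R/4$ for these $j$.

**Step 3: the multiplier displaces $b$.** Let $b^\circ=3sR/8\le1$ and $m<j\le t$. By (a), $\bar b_j\ge(1-c_j)b_j+c_jb^\circ$. In the second case of (b), we use $\bar b_j\le(1-c_j)b_j+c_jsp_j$ together with

$$q_j-c_jp_j\ge(1-c_j)y_j-(1+c_j)R/8\ge(1-c_j)\,3R/8.$$

In both cases we get $b_{j+1}\ge(1-\nu_j)b_j+\nu_jb^\circ$, where $\nu_j$ is $c_j$ or $c_j(1-c_j)$. Since $\nu_j\ge c_j/2$, we conclude that $b_k\ge(1-e^{-1})b^\circ\ge sR/5$. The same bound follows for $\bar b_k$. ∎

We can now prove Theorem 4. Take $T=\frac18\ln t$ and $\varepsilon^2=7/(\gamma T)\le1$. Then (6) holds once $t$ exceeds an absolute constant, and

$$\frac{sR}5=\frac1{40}\sqrt{\frac{\ln t}{56\,t}}.$$

Work on the event of Lemma 9, and fix $k\le t$.

If $\sum_{j<k}c_j\ge T+3$, let $m$ be the first index with $\sum_{j\le m}c_j\ge T$. Lemma 9 gives $b_k,\bar b_k\ge sR/5$.

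Otherwise we use the third coordinate. It satisfies $\bar h_j=(1-c_j)h_j$ and $h_{j+1}\ge(1-c_j)h_j$. Since $1-c\ge e^{-2c}$ on $[0,\frac12]$, for large $t$ we have

$$h_k\ge\bar h_k\ge e^{-2(T+7/2)}=e^{-7}t^{-1/4}\ge sR/5.$$

Thus $b+h\ge sR/5$ at every iterate, and hence on their convex hull. There, $\frac12\|x\|^2\ge\frac14(sR/5)^2=\kappa_0\ln t/t$. ∎

### 4.2 Proof of Theorem 5

Admissibility gives $\frac13\le H_t\le1+\ln t$. Let $\bar E_t=\max_{k\le t+1}E_k$.

**Lemma 10.** *Under the hypotheses of Theorem 5,*

$$\bar E_t\le C\gamma_tH_t,\qquad\big(\mathbb E\|F\tilde x_t-\tilde z_t\|^2\big)^{1/2}\le\frac{C\bar E_t^{1/2}}{\gamma_tt},\qquad\mathrm{Err}_t\le\frac Ct\Big(1+\frac{\bar E_t}{\gamma_t}\Big).$$

*Proof.* For the first bound, apply (4) with $w_k=\gamma_k$ at each horizon up to $t$. Use $\Delta_k\ge0$ and $E_1\le1$.

Let $A_t=\sum_{k\le t}(k+2)\ge t^2/2$ and $n_k=(k+2)/\gamma_k$. The sequence $n_k$ is nondecreasing, and

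$$F\tilde x_t-\tilde z_t=A_t^{-1}\sum_{k\le t}n_k(y_{k+1}-y_k).$$

Summation by parts and Minkowski's inequality bound the $L^2$ norm of this vector by $2n_t\bar E_t^{1/2}/A_t$. This gives the second bound.

Finally, convexity of $\Delta$ and (4) with $w_k=k+2$ give $A_t\,\mathbb E\Delta(\tilde x_t,\tilde z_t)\le Ct+n_t\bar E_t/2$. The third bound follows because $|\Phi-\Phi^*|\le\Delta+\|Fx-z\|$. ∎

Lemma 10 gives both upper bounds of Theorem 5. For the lower bound, we compare $H_t$ with a large constant $H_0=H_0(L,\tilde L,\gamma_1)$.

*Case $H_t\ge H_0$.* Use problem (7) with $m=\lceil t/4\rceil$ and $\varepsilon^2=7/\sum_{j\le m}\gamma_jc_j$. We have $c_1/j\le c_j\le4/j$, and $\gamma_j/j$ is nonincreasing. Hence

$$\frac7{4H_t}\le\gamma_t\varepsilon^2\le\frac{28}{c_1H_t}.$$

For $H_0$ large, this gives (6) and $\varepsilon\le1$. Also $t$ is large, because $H_t\le1+\ln t$. Since $4\ln2>2$, it follows that $\sum_{m<j<k}c_j\ge2$ for every $k\ge t/2$. These indices carry at least half of the weight. By Lemma 9, $\tilde b_t\ge sR/10$ with probability at least $1/2$. Therefore

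$$\mathrm{Err}_t\ge\frac{s^2R^2}{400}=\frac1{25600\,\gamma_t\varepsilon^2t}\ge\frac{H_t}{Ct}.$$

*Case $H_t<H_0$.* The usual two-point bound suffices. Take $\mathcal X=[-1,1]$, $F=0$, $r_1=r_2=0$ and $l(x,\xi)=\frac12(x-\xi)^2$. Let $\xi$ be a random sign with mean $\vartheta$ or $-\vartheta$, where $\vartheta=1/(4\sqrt t)$. The two laws of $2t$ samples have Kullback–Leibler divergence at most $6t\vartheta^2=3/8$, so their total variation distance is below $1/2$. Under one of them, $|\tilde x_t-x^*|\ge\vartheta$ with probability at least $1/4$. Then $\mathrm{Err}_t\ge1/(128t)$. ∎

### 4.3 Proof of Theorem 6

**Part (i).** Choose a unit vector $n$ with $\langle\bar y_k,n\rangle=\|\bar y_k\|$. By (2),

$$\langle\bar y_k,F\bar x_k-z_k\rangle\le r_2(F\bar x_k+n)-r_2(z_k)-\|\bar y_k\|.$$

Insert this into (5) with $y'=0$. The terms $r_2(F\bar x_k+n)$ and $\|y_{k+1}-\bar y_k\|$ are bounded, because $\mathcal X$ is compact. The term $-2\gamma r_2(z_k)-\gamma^2\|Fx_k-z_k\|^2$ is bounded above, because $r_2$ has an affine minorant. Thus, for a constant $B$ that depends on the problem,

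$$\|y_{k+1}\|^2\le\|y_k\|^2-2\gamma(\|\bar y_k\|-B),\qquad\|y_{k+1}\|\le\|\bar y_k\|+B.$$

Hence $\|y_{k+1}\|\le\max\{\|y_k\|,2B\}$. Lemma 10 now gives $\mathrm{Err}_t=O(1/t)$.

**Part (ii).** We need the effect of Section 4.1 to recur at infinitely many time scales. We use two multipliers, $y=(u,v)$, both raised by the noise. As $v$ grows, it confines one primal coordinate to ever shorter intervals. This allows $u$ to build up again at each scale.

Choose $\beta\in(0,1)$ with $\beta^3>\rho$. Let $\xi$ be symmetric, with $\mathbb E\xi^2\le\frac12$ and $\mathbb P(\xi\ge M)\ge p_0M^{-2/\beta}$ for some $p_0>0$ and all $M\ge1$. Such a law exists because $2/\beta>2$. Given positive numbers $\kappa_i,\eta_i,g_i$ with $\sum_i\kappa_i\le1$ and $\eta_i$ decreasing, define

$$K=\Big\{(b,e)\in[0,1]^2:\ e\ge\sum_i\kappa_i(b-\eta_i)_+\Big\},\qquad Y=\{(u,v):v\ge u_+^{1/\beta}\}.$$

The problem has variables $x=(a,a',b,e)\in\mathcal X=[0,1]^2\times K$, starting point $x_1=0$, and data

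$$\begin{aligned}
l(x,\xi)&=\tfrac12\|x\|^2-\xi(a+a'),& Fx&=(a-b,\ a'+e),\\
r_1(x)&=\sum_ig_i(b-e/\kappa_i)_+,& r_2(z)&=\sup_{y\in Y}\langle y,z\rangle.
\end{aligned}$$

On $K$, the $i$-th term of $r_1$ is at most $g_i\eta_i$. So $r_1$ is continuous on $\mathcal X$ when $\sum_ig_i\eta_i<\infty$. Both regularizers are nonnegative and vanish at $0$. The problem therefore lies in $\mathcal P$, with $x^*=0$, $y^*=0$ and $\Phi-\Phi^*\ge r_1$.

*Stage $j$* denotes the problem that keeps only the terms $i\le j$ in $K$ and in $r_1$. We write $r_1^{(j)}$ for its regularizer.

**Lemma 11.** *Fix the first $j-1$ triples $(\kappa_i,\eta_i,g_i)$ and the number $\kappa=\kappa_j$. Given $t$, set*

$$V=(\ln t)^{\beta^2/2},\qquad N=V^\beta,\qquad\eta_j=\eta=\frac N{8(1+\gamma)t},\qquad g_j=\frac N{16}.$$

*For all sufficiently large $t$, SPDPEG on stage $j$ satisfies $\mathbb E\,r_1^{(j)}(\tilde x_t)\ge2(\ln t)^\rho/t$.*

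*Proof.* Throughout, $t$ is large and $K$ denotes the set of stage $j$.

By Moreau's identity, $\bar y_k=\Pi_Y(y_k+\gamma Fx_k)$, and $z_k$ is an outer normal to $Y$ at $\bar y_k$. So the second coordinate of $z_k$ is nonpositive, and the first vanishes unless $\bar u_k=\bar v_k^\beta$. By (2), each coordinate of $y_{k+1}-\bar y_k$ is at most $2\gamma$ in absolute value. Hence

$$\bar v_k\ge v_k,\qquad v_{k+1}\ge v_k+\gamma\bar a_k',\qquad u_{k+1}\ge\min\{u_k+\gamma(\bar a_k-\bar b_k),\ v_k^\beta-2\gamma\}. \tag{10}$$

Since $0\in Y$, we also have $\|y_{k+1}\|\le\|y_k\|+6\gamma$, and so $\|y_k\|\le6\gamma k$.

Let $k_i=\lceil t^{i/8}\rceil$ for $i=1,\dots,4$. The step-sizes on each interval $[k_i,k_{i+1})$ sum to at least $\frac14\ln t$. Put $I_k=\mathbf 1\{\xi_k\ge2V\}$ and $\theta=\gamma/(4+24\gamma)$.

Let $M\le2V$ and $k\ge k_1$. If $I_k=1$, then $\bar a_k\ge\min\{1,c_k(M-u_k)_+\}$. Moreover $c_k(M-u_k)_+\le4+24\gamma$. The same statements hold for $\bar a'_k$ and $v_k$. Therefore

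$$\gamma\bar a_k\ge\theta c_kI_k(M-u_k)_+,\qquad\gamma\bar a'_k\ge\theta c_kI_k(M-v_k)_+. \tag{11}$$

Let $\mathcal A$ be the event that $\|y_{k_3}\|\le\ln t$ and that the product of the factors $1-\theta c_kI_k$ is at most $1/\ln t$ on each of $[k_1,k_2)$ and $[k_3,k_4)$. The $I_k$ are independent, with mean $\Omega((\ln t)^{-\beta})$. So each product has expectation at most $\exp(-\Omega((\ln t)^{1-\beta}))$. Lemma 10 gives $\mathbb E\|y_{k_3}\|^2\le C\ln t$. By Markov's inequality, $\mathbb P(\mathcal A)\ge1/2$. We work on $\mathcal A$.

**Step 1: $v$ becomes large.** Apply (10) and (11) with $M=2V$. They give $(2V-v_{k_2})_+\le2V/\ln t$. Since $v_k$ is nondecreasing, $v_k\ge V$ for $k\ge k_2$.

**Step 2: $(b,e)$ is confined to $S=[0,\eta]\times\{0\}$.** Note that $S\subset K$. Write $\omega_k=(b_k,e_k)$. Both $\bar\omega_k$ and $\omega_{k+1}$ have the form

$$\omega^+=\operatorname{prox}_{c_kr_1^{(j)}}(\omega_k-c_kG),\qquad G=\hat\omega+(-\hat u,\hat v),$$

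where the proximal mapping is over $K$, $\hat\omega\in K$, and $(\hat u,\hat v)$ is $y_k$ or $\bar y_k$.

For $k\ge k_2$ we have $\hat v\ge V$ and $\hat u\le(\hat v+2\gamma)^\beta+2\gamma$. The Lipschitz constant $\Lambda$ of $r_1^{(j)}$ is $O(N)=o(V)$. Hence $\kappa\hat v-\hat u_+\ge2(\Lambda+1)$.

Let $d=(d_1,d_2)=\omega^+-\Pi_S\omega^+$. The definition of $K$ gives $0\le d_1\le d_2/\kappa$, so $\|d\|\le2d_2/\kappa$. Since $\hat\omega$ has nonnegative coordinates,

$$\langle G,d\rangle\ge(\hat v-\hat u_+/\kappa)\,d_2\ge(\Lambda+1)\|d\|.$$

The optimality condition for $\omega^+$, tested at $\Pi_S\omega^+$, now gives $\langle\omega^+-\omega_k,d\rangle\le-c_k\|d\|$. By convexity of the distance function, the left side is at least $\|d\|\,(\|d\|-\operatorname{dist}(\omega_k,S))$. Thus

$$\operatorname{dist}(\omega^+,S)\le(\operatorname{dist}(\omega_k,S)-c_k)_+.$$

It follows that $\omega_k,\bar\omega_k\in S$ for all $k\ge k_3$. For these $k$, the point $\bar\omega_k$ also solves the proximal problem restricted to $S$. On $S$ we have $r_1^{(j)}=\bar gb$, where $\bar g=\sum_{i\le j}g_i\le N/8$. Therefore

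$$\bar b_k=\Pi_{[0,\eta]}\big((1-c_k)b_k+c_k(u_k-\bar g)\big),\qquad\bar e_k=0\qquad(k\ge k_3). \tag{12}$$

**Step 3: $u$ becomes large.** Let $W_k=(N/2-u_k)_+$. For $k\ge k_3$ we have $v_k^\beta-2\gamma\ge N/2$. So (10), (11) and (12) give

$$W_{k+1}\le(1-\theta c_kI_k)W_k+\gamma\eta.$$

For $k_4\le k\le t$, it follows that $W_k\le(N/2+\ln t)/\ln t+N/8\le N/4$. Hence $u_k\ge N/4$.

**Step 4: the average has a large error.** For $k_4\le k\le t$ we have $c_k\ge1/t$, so $c_k(u_k-\bar g)\ge N/(8t)\ge\eta$. By (12), $\bar b_k=\eta$ for these $k$, and thus $\tilde b_t\ge\eta/2$. Also

$$\tilde e_t\le\sum_{k<k_3}\alpha_k=O(t^{-5/4})\le\kappa\eta/4.$$

Hence $r_1^{(j)}(\tilde x_t)\ge g_j\eta/4$ on $\mathcal A$, and

$$\mathbb E\,r_1^{(j)}(\tilde x_t)\ge\frac{g_j\eta}8=\frac{(\ln t)^{\beta^3}}{1024(1+\gamma)t}\ge\frac{2(\ln t)^\rho}t.\qquad∎$$

It remains to combine the stages. Fix stage $j$ and a horizon $t_j$ given by Lemma 11. Consider any continuation of the three sequences, and put $\zeta=\sum_{i>j}(\kappa_i+g_i\eta_i)$.

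The full set $K$ lies inside that of stage $j$, within Hausdorff distance $\zeta$. On it, $0\le r_1-r_1^{(j)}\le\zeta$. So, for bounded arguments, a proximal point of the full problem is $O(\zeta)$-optimal in the proximal problem of stage $j$. By strong convexity, the two proximal points differ by $O(\sqrt\zeta)$.

As $\zeta\to0$, the first $t_j$ iterates therefore converge to those of stage $j$ on every sample path. By bounded convergence, there is $\zeta_j>0$ such that every continuation with $\zeta\le\zeta_j$ satisfies

$$\mathrm{Err}_{t_j}\ge\mathbb E\,r_1^{(j)}(\tilde x_{t_j})\ge(\ln t_j)^\rho/t_j. \tag{13}$$

Now choose the parameters inductively. Let $\tau_j=2^{-j-1}\min\{1,\zeta_1,\dots,\zeta_{j-1}\}$ and $\kappa_j=\tau_j$. Take $t_j>t_{j-1}$ so large that Lemma 11 applies, $\eta_j<\eta_{j-1}$ and $g_j\eta_j\le\tau_j$. This is possible because $g_j\eta_j=O(\ln t_j/t_j)$. The resulting problem satisfies (13) for every $j$. ∎

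### 4.4 Proof of Theorem 7

Let $y_k^+=y_k+\gamma(F\bar x_k-z_k)$ and $E_k^+=\mathbb E\|y_k^+-y^*\|^2$. The proof of (3) concerns a single iteration, so (3) and (4) hold with $E_k^+$ in place of $E_{k+1}$. Since $y_{k+1}$ is a convex combination of $y_k^+$ and $0$,

$$(k+3)E_{k+1}\le(k+2)E_k^++\|y^*\|^2.$$

With $w_k=k+2$, the last sum in (4) now telescopes, and we obtain

$$\sum_{k\le t}(k+2)\Delta_k+\frac{t+3}{2\gamma}E_{t+1}\le Ct+\frac{t+3}{2\gamma}\|y^*\|^2.$$

Hence $E_{t+1}\le C$ and $\mathbb E\Delta(\tilde x_t,\tilde z_t)\le C/t$.

The modified update can be written as $(k+3)y_{k+1}-(k+2)y_k=\gamma(k+2)(F\bar x_k-z_k)$. Summing over $k$ gives

$$F\tilde x_t-\tilde z_t=\frac{(t+3)\,y_{t+1}}{\gamma A_t}.$$

This yields the bound on the constraint violation. The bound on $\mathrm{Err}_t$ follows from $|\Phi-\Phi^*|\le\Delta+\|Fx-z\|$. ∎

## 5 Conclusions

With a fixed penalty, the worst-case error of SPDPEG on strongly convex problems is $\Theta(\log t/t)$, and neither step-sizes nor weights improve it. The loss comes from clipped noise that accumulates in the multiplier. It can be removed by letting the penalty grow polynomially or by shrinking the multiplier. Polylogarithmic growth of the penalty is not enough.

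These are worst-case statements, and we have not optimized their constants. They concern methods that use one sample per gradient estimate. The example in Theorem 6(ii) has no Slater point and is not semialgebraic. Whether a single semialgebraic problem can violate the $O(1/t)$ rate remains open.
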